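# Robust Inner Minimization with a Noisy Quantum Simulator: The Exact Query Exponent under Worst-Case Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning repeatedly evaluates the worst of $N$ candidate environments to accuracy $\varepsilon$. This inner minimization takes $\Theta(N/\varepsilon^2)$ classical samples but only $\tilde O(\sqrt N/\varepsilon)$ calls to a perfect quantum simulator. We determine how much of the speed-up remains when every call is noisy. We assume that the learner's own processor is noiseless and can set the simulator's random seed. Each call suffers an unknown, worst-case, memoryless error, coherent or not, of angle at most a fixed $\phi\in(0,\pi/2)$. Up to a factor $\log(2N)$, the query complexity is then

$$
N\,\varepsilon^{-\alpha(\phi)\pm o(1)},\qquad \alpha(\phi)=\frac{2}{2-\omega(\phi)} .
$$

Here $\omega(\phi)$ is the probability that planar Brownian motion started at $0$ reaches the lines $\operatorname{Re}z=\pm\cos\phi$ before the unit circle. The exponent rises continuously from $1$ to $2$. So the speed-up in $N$ disappears, while the speed-up in accuracy is always polynomial and never quadratic. For a fixed discount factor, learning an $\varepsilon$-optimal robust policy with $S$ states and $A$ actions takes $SAN\varepsilon^{-\alpha(\phi)\pm o(1)}$ calls, up to logarithmic factors.

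## 1. Introduction

A robust agent maximizes its return against the least favorable model in an uncertainty set. Each Bellman backup therefore contains a minimum of $N$ expectations. Lee, Kim and Yoon (2026) compute this minimum with QRIM, which nests amplitude estimation inside minimum finding and uses $\tilde O(\sqrt N/\varepsilon)$ coherent simulator calls.

Their guarantee assumes perfect calls. They report that the savings persisted in a small hardware experiment, and they conjecture that the method tolerates hardware noise. The issue matters because the simulator is typically the largest part of the circuit and may be outside the learner's control. We ask: *if every simulator call has an unknown error of constant size, what is the best speed-up that any algorithm can guarantee?*

The answer is a query exponent that depends on the noise strength.

| Access to the simulator | Cost of one inner minimization |
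|---|---|
| Classical | $\Theta(N\varepsilon^{-2})$ |
| Quantum, noiseless (QRIM) | $\tilde O(\sqrt N\varepsilon^{-1})$ |
| Quantum, worst-case noise of angle $\phi$ (this paper) | $\tilde\Theta(N\varepsilon^{-\alpha(\phi)\pm o(1)})$ |

For example, $\phi=0.2$ allows a worst-case infidelity of about $4\%$ per call. The optimal exponent then lies between $1.067$ and $1.074$.

A simple picture explains the formula. A perfect call multiplies an amplitude by a sign $x=\pm1$. A noisy call multiplies its coherent part by an unknown complex number $z$ near $x$. Repeated calls can create polynomials in $z$, but not in $\bar z$. Suppose that recovering the sign to error $\delta$ requires a polynomial of size $B$ on the unit disc. We show that estimating a mean then costs about $\max\{B/\varepsilon,\ \delta^2/\varepsilon^2\}$ calls, for the best choice of $\delta$. Harmonic measure gives the trade-off between $B$ and $\delta$.

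Our contributions, all in the model of Section 3, are as follows.

- We give an estimator that beats classical sampling polynomially for every $\phi<\pi/2$. It knows only $\phi$, and the noise may change from call to call.
- We prove a matching lower bound. No positive noise angle is small enough to preserve the quadratic speed-up, even for $N=1$.
- We obtain the same exponent for learning a robust policy at a fixed discount factor.
- For noise of diamond norm $p\le 1/10$, we show that the exponent is $1+\Theta(p)$.

## 2. Related Work

### 2.1. Robust and quantum reinforcement learning

Robust dynamic programming under rectangular uncertainty is due to Iyengar (2005) and Nilim and El Ghaoui (2005). The classical cost of selecting the worst candidate follows from the bandit bounds of Even-Dar et al. (2002) and Mannor and Tsitsiklis (2004). Wang et al. (2021) introduced quantum algorithms for reinforcement learning with a generative model, and Doriguello (2026) improved them. These quantum results, like QRIM, assume a noiseless oracle.

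### 2.2. Noisy quantum oracles

Regev and Schiff (2008) showed that an oracle which sometimes does nothing destroys Grover's speed-up. Rosmanis (2023) proved the same for depolarized or dephased query registers. The loss of $\sqrt N$ in our theorem is this phenomenon, and our Lemma A.1 is a short argument in their tradition. The new content is the exponent of $\varepsilon$ and its product with $N$ and $SA$.

Analyses of amplitude estimation based on Grover iterates find that the $1/\varepsilon$ scaling ends at a depth set by the noise (Tanaka et al., 2020; Giurgica-Tiron et al., 2020). In metrology with a known channel, the exponent is either $1$ or $2$ (Zhou and Jiang, 2021). Tang and Wright (2025) show that amplitude estimation needs inverse calls. That is related to the absence of $\bar z$ above.

On the positive side, Lolck et al. (2024) protect algorithms against the Regev–Schiff noise at roughly quadratic overhead, which consumes a quadratic speed-up. Shen and Choi (2026) prove a threshold theorem under which Grover's advantage survives independent per-qubit noise. Our lower bound uses noise that is not of that form. To our knowledge, neither our upper bound nor our lower bound was known.

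We borrow several ideas.

- Superposing real and idle calls is error filtration, which suppresses stochastic errors in proportion to the number of calls (Lee et al., 2023). We combine it with linear combinations of unitaries (Childs and Wiebe, 2012) to obtain exponential suppression, including of coherent errors.
- Measuring a probe and then undoing its effect resembles environment-assisted correction (Gregoratti and Werner, 2003).
- Pairing an estimator with a dual lower bound through complex analysis follows work on population recovery (Polyanskiy et al., 2017).

## 3. Preliminaries

### 3.1. Robust MDPs and the simulator

A robust MDP has $S$ states, $A$ actions, a discount factor $\gamma\in(0,1)$ and known rewards in $[0,1]$. At each pair $(s,a)$, an adversary independently chooses one of $N$ transition laws $P_i(\cdot\mid s,a)$. The inner minimization computes

$$
\min_{i\in[N]}\ \mathbb E_{s'\sim P_i(\cdot\mid s,a)}\big[r_i(s,a,s')+\gamma V(s')\big].
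$$

**Definition 3.1** (Seeded simulator). For each $(s,a,i)$, a fixed map sends a uniform seed $j$ to a next state $s'$ with law $P_i(\cdot\mid s,a)$. A *label* is a bit string $w=(s,a,i,j,h)$, where $h$ describes a $\pm1$-valued test on states. The ideal call is
$$O|w\rangle=x_w|w\rangle,\qquad x_w=h(s').$$
The *idle* label $0$ has $x_0=1$.

One call evaluates the transition and a test of its return, as one use of QRIM's operator $\mathcal G_i$ does. Rescale the return to $[-1,1]$ and compare it with a uniform threshold appended to the seed. Up to arbitrarily small rounding, the inner minimization becomes the following problem.

**Definition 3.2** (Inner minimization). Given calls to a table $x\in\{\pm1\}^{N\times n}$, let $\mu_i=\frac1n\sum_jx_{i,j}$. Estimate $\min_i\mu_i$ within $\varepsilon$, with probability at least $2/3$.

Conversely, every such table is an inner minimization with two next states.

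### 3.2. Noisy calls

**Definition 3.3** (Noise of angle $\phi$). The $t$-th call applies an isometry $V_t$ from the label register to the label register and a fresh environment, which is then discarded. For some unit vector $e_t$ in the environment,

$$
V_t|0\rangle=|0\rangle\otimes e_t,\qquad
\operatorname{Re}\,\langle O\psi\otimes e_t,\ V_t\psi\rangle\ge\cos\phi\quad\text{for all unit vectors }\psi .
$$

The $V_t$ are fixed in advance, are unknown to the learner, and may depend on $t$ and on the input. All other operations are noiseless.

In words, a call deviates from the ideal by an angle of at most $\phi$, where the idle call fixes the reference state of the environment. At $\phi=\pi/2$, calls may carry no information at all.

Let $Q_\phi(N,\varepsilon)$ be the least number of calls that solves Definition 3.2 for every $n$, every table and every noise of angle $\phi$.

### 3.3. The noise exponent

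Let $0<c<1$ and $|z|<1$. Define $u_c(z)$ as the probability that Brownian motion from $z$ meets $\{|\operatorname{Re}\zeta|\ge c\}$ before leaving the unit disc. This function is continuous, even and superharmonic. It is harmonic where $|\operatorname{Re}z|<c$. Set

$$
\omega(\phi)=u_{\cos\phi}(0),\qquad \alpha(\phi)=\frac2{2-\omega(\phi)} .
$$

**Proposition 3.4** (Basic properties).

1. The map $c\mapsto u_c(0)$ is continuous and takes values in $(0,1)$.
2. $u_c(iy)\le u_c(0)$ for $-1<y<1$.
3. If $0<\omega'<u_c(0)$, some polygonal path in the open disc joins $\{\operatorname{Re}z\ge c\}$ to $\{\operatorname{Re}z\le-c\}$ and has $u_c>\omega'$ throughout.
4. $\dfrac{\pi}{\pi-\phi}\le\alpha(\phi)\le\dfrac{\pi-\phi}{\pi-2\phi}$.

In particular, $1<\alpha(\phi)<2$ and $\alpha(\phi)=1+\phi/\pi+O(\phi^2)$. The proof is in Appendix A.1.

## 4. Methodology

### 4.1. Main results

**Theorem 4.1** (Inner minimization). *Fix $\phi\in(0,\pi/2)$ and $\tau>0$. For all $N\ge1$ and all sufficiently small $\varepsilon$,*

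$$
\Omega\big(N\varepsilon^{-\alpha(\phi)+\tau}\big)\le Q_\phi(N,\varepsilon)\le O\big(N\log(2N)\,\varepsilon^{-\alpha(\phi)-\tau}\big).
$$

*The constants depend only on $\phi$ and $\tau$.*

**Theorem 4.2** (Robust policy learning). *Fix also $\gamma$, and let $S\ge3$ and $A\ge2$. Consider finding, with probability $2/3$, a deterministic policy whose robust value is within $\varepsilon$ of optimal at every state. Under noise of angle $\phi$ and for small $\varepsilon$, this takes*

$$
\Omega\big(SAN\varepsilon^{-\alpha(\phi)+\tau}\big)\quad\text{and}\quad O\big(SAN\log(SAN)\,\varepsilon^{-\alpha(\phi)-\tau}\big)
$$

*calls in the worst case. The constants depend only on $\phi,\tau,\gamma$.*

**Corollary 4.3** (Diamond norm). *Suppose instead that each call is an arbitrary memoryless channel within diamond norm $p$ of the ideal call, possibly disturbing the idle label. For fixed $0<p\le1/10$, inner minimization takes*

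$$
\Omega\big(N\varepsilon^{-1-p/(2\pi)}\big)\quad\text{and}\quad\tilde O\big(N\varepsilon^{-1/(1-3p)}\big)
$$

*calls. For every fixed $p<1$, some exponent below $2$ is attainable.*

The proofs are completed in Appendix A.7.

### 4.2. Upper bound: filtered probes

We first put the noise in diagonal form. Copy a label $w$ into the query register, make call $t$, and XOR $w$ into that register again. Regard the query register as part of the environment from then on. The effect is
$$|w\rangle\mapsto|w\rangle\otimes g_{t,w}$$
for unit vectors $g_{t,w}$. Put $z_{t,w}=\langle g_{t,0},g_{t,w}\rangle$. Definition 3.3 with $\psi=|w\rangle$ gives

$$
x_wz_{t,w}\in K_+,\qquad\text{where } K_+=\{|z|\le1,\ \operatorname{Re}z\ge\cos\phi\}. \tag{1}
$$

Write $K=K_+\cup(-K_+)$ and $\operatorname{sgn}z=\operatorname{sign}(\operatorname{Re}z)$. This subsection uses only (1). It applies to any compact convex $K_+\ni1$ in the closed unit disc that lies in $\{\operatorname{Re}z>0\}$.

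Call $\omega'\in(0,1)$ *admissible* if, for some $R>1$, there is a continuous superharmonic function $u:\{|z|<R\}\to[0,1]$ with $u=1$ near $K$ and $u<\omega'$ on the imaginary axis.

For the set in (1), every $\omega'\in(\omega(\phi),1)$ is admissible. Indeed, take $u(z)=u_{c'/R}(z/R)$ with $c'$ slightly below $\cos\phi$ and $R$ slightly above $1$, and use Proposition 3.4(1) and (2).

**Proposition 4.4** (Approximating the sign). *Let $\omega'$ be admissible. There are $C,r>0$ such that for every $m\ge1$, some polynomial $f=\sum_kf_kz^k$ of degree $O(m)$ satisfies*

$$
\sum_k|f_k|\le B:=Ce^{m\omega'},\qquad |f-\operatorname{sgn}|\le\delta:=Ce^{-m(1-\omega')}\quad\text{within distance }r\text{ of }K .
$$

The next step implements $f$ with noisy calls. We do not try to produce a clean call, which would succeed with probability only about $B^{-2}$. Instead, we put a weak signal of size $\lambda=1/B$ on a known state.

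**Proposition 4.5** (Probe preparation). *Let $\pi$ be a known distribution on labels, and suppose $\lambda\delta\le1/20$. There is a procedure with $O(m)$ noisy calls that announces success with probability at least $1/5$. On success, its output has squared overlap at least $1-4\lambda^2\delta^2$ with*

$$
|y\rangle=(1+\lambda^2)^{-1/2}\sum_j\sqrt{\pi_j}\,(1+i\lambda x_j)\,|j\rangle .
$$

Algorithm 1 converts many probes into one accumulated phase.

> **Algorithm 1. Estimating $\mu=\frac1n\sum_jx_j$ from noisy calls**
>
> Start with $\hat\mu=0$. For $\Delta=1,\frac12,\frac14,\dots$, while $\Delta>\varepsilon$:
>
> 1. Add two labels $\pm$ with known signs $\pm1$. Set $\pi_\pm=(1\mp\hat\mu)/4$, and $\pi_j=1/(2n)$ for the other labels. Let $|\pi\rangle=\sum_j\sqrt{\pi_j}|j\rangle$ and $M=\lfloor B/\Delta\rfloor$.
> 2. Prepare $M$ probes and a control qubit in the state $|+\rangle$.
> 3. For each probe, apply $2|\pi\rangle\langle\pi|-I$ to it, conditioned on the control. Measure its label $j$ and read $x_j$ by majority vote. Multiply the control state $|1\rangle$ by $(1+i\lambda x_j)/(1-i\lambda x_j)$.
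> 4. Measure the Pauli operator $Y$ on the control.
> 5. Repeat steps 2–4, and let $\bar Y$ be the average outcome, clipped to $[-\sin1,\sin1]$. Add $\frac{1+\lambda^2}{\lambda M}\arcsin\bar Y$ to $\hat\mu$, and clip $\hat\mu$ to $[-1,1]$.

**Proposition 4.6** (Accuracy and cost). *For admissible $\omega'$ and a suitable $m$, Algorithm 1 has error at most $\varepsilon$ with probability at least $1-\rho$. It uses $\tilde O\big(\varepsilon^{-2/(2-\omega')}\big)\log(2/\rho)$ calls.*

These three propositions are proved in Appendices A.2–A.4.

### 4.3. Lower bound: noise that hides the mean

Give each table entry $j$ a number $z_j$ in the open unit disc, and let $x_j=\operatorname{sgn}z_j$, with ties broken arbitrarily. A label whose ideal phase is $\pm x_j$ evolves as

$$
|w\rangle\ \mapsto\ \pm|w\rangle\otimes\Big(z_j|\bot\rangle+\sqrt{1-|z_j|^2}\,|j,x_j\rangle\Big). \tag{2}
$$

Labels whose phase does not depend on the table receive that phase and the environment state $|\bot\rangle$. If every $z_j$ lies in $K$, this is noise of angle $\phi$ with $e_t=|\bot\rangle$. It is the same on every call.

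We call the second branch of (2) a *leak*. We also give the algorithm a classical copy of each environment record, which can only help it.

**Proposition 4.7** (Dual measures). *Let $0<\omega'<\omega(\phi)$. There are radii $r_0<r_1<1$ and a constant $C$ with the following property. Let $K'=K\cap\{|z|\le r_0\}$, and let $\eta$ be the uniform probability measure on $\Gamma=\{|z|=r_1\}$. For every $m>0$ there are real signed measures $\sigma$ on $K'$ and $\sigma_\Gamma$ on $\Gamma$, both odd under $z\mapsto-z$, such that*

$$
\int\operatorname{sgn}\,d\sigma=1,\qquad\|\sigma\|\le Ce^{m(1-\omega')},\qquad|\sigma_\Gamma|\le Ce^{-m\omega'}\eta,
$$

*and $\int z^a\,d\sigma=\int z^a\,d\sigma_\Gamma$ for every integer $a\ge0$.*

Thus $\sigma$ moves the mean by one unit, yet a very small measure on $\Gamma$ cancels all its holomorphic moments. The main step of the lower bound shows that laws with equal holomorphic moments can be distinguished only at the classical rate. This yields the following statement.

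**Proposition 4.8** (Two hard laws). *Let $0<\omega'<\omega(\phi)$. For every sufficiently small $\beta>0$ there are probability measures $\nu_0,\nu_1$ on $K$ and an integer $k=\Omega(\beta^{-2/(2-\omega')})$ with these properties.*

1. *The mean of $\operatorname{sgn}$ is $0$ under $\nu_0$ and $\beta$ under $\nu_1$.*
2. *Take any block of entries and fix all other entries. Take any algorithm that never incurs more than $k$ leaks in the block. Its output laws when the block is i.i.d. $\nu_0$ and when it is i.i.d. $\nu_1$ are within total variation distance $1/200$.*

The proofs are in Appendices A.5 and A.6.

*Remark 4.9.* The lower bounds count leaks, so they also hold if exact classical queries are available at unit cost. Such a query can be simulated, with arbitrarily small failure probability and one leak, by calling a basis label until it leaks.

## 5. Limitation

The algorithm needs access to the seed, a noiseless processor, and noise without memory between calls. The lower bound is for the worst noise of a given strength, and a particular device may be milder. We count queries rather than gates. The exponent is exact for Definition 3.3, but for the diamond norm we determine $\alpha-1$ only up to a constant factor. We do not optimize the dependence on $1/(1-\gamma)$.

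## 6. Conclusion

Under worst-case oracle noise, the two speed-ups in QRIM behave differently. The search over the uncertainty set becomes linear. The estimation of returns keeps a polynomial advantage up to the noise angle at which calls can become uninformative. The exponent of that advantage is given exactly by a harmonic measure.

## References

- Childs, A. M. and Wiebe, N. Hamiltonian simulation using linear combinations of unitary operations. *Quantum Inf. Comput.*, 2012.
- Doriguello, J. F. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
- Even-Dar, E., Mannor, S., and Mansour, Y. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.
- Giurgica-Tiron, T. et al. Low depth algorithms for quantum amplitude estimation. arXiv:2012.03348, 2020.
- Gregoratti, M. and Werner, R. F. Quantum lost and found. *J. Mod. Opt.*, 2003.
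- Hörmander, L. *An Introduction to Complex Analysis in Several Variables*, 3rd ed., 1990.
- Iyengar, G. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- Lee, G., Hann, C. T., Puri, S., Girvin, S. M., and Jiang, L. Error suppression for arbitrary-size black box quantum operations. arXiv:2210.10733, 2023.
- Lee, H. K., Kim, J., and Yoon, S. W. Quantum robust inner minimization for reinforcement learning with quadratic speed-up in query complexity. *ICML*, 2026.
- Lolck, D. R., Mančinska, L., and Paraashar, M. Quantum advantage with faulty oracle. arXiv:2411.04931, 2024.
- Mannor, S. and Tsitsiklis, J. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. *COLT*, 2017.
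- Regev, O. and Schiff, L. Impossibility of a quantum speed-up with a faulty oracle. *ICALP*, 2008.
- Rosmanis, A. Quantum search with noisy oracle. arXiv:2309.14944, 2023.
- Shen, R. and Choi, S. Oracle distillation. arXiv:2609.31596, 2026.
- Tanaka, T. et al. Amplitude estimation via maximum likelihood on noisy quantum computer. arXiv:2006.16223, 2020.
- Tang, E. and Wright, J. Amplitude amplification and estimation require inverses. Preprint, 2025.
- Wang, D., Sundaram, A., Kothari, R., Kapoor, A., and Roetteler, M. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021.
- Zhou, S. and Jiang, L. Asymptotic theory of quantum channel estimation. *PRX Quantum*, 2021.

## A. Proofs

Constants $C$ may change from line to line. They never depend on $m,\beta,\varepsilon$ or the table size.

### A.1. Properties of the exponent (Proposition 3.4)

Let $\Omega=\{|z|<1,\ |\operatorname{Re}z|<c\}$. On its boundary, $u_c$ equals $1$ on the two chords and $0$ on the two arcs. The maximum principle for bounded functions allows us to ignore the four corners.

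(1) We have $u_c(0)=\Pr[X\ge c]$, where $X$ is the maximum of $|\operatorname{Re}|$ along the path until it leaves the disc. A path that meets a chord inside the disc immediately crosses it, and exiting at a corner has probability zero. Hence $X$ has no atom at $c$, which gives continuity. Both the chords and the arcs have positive harmonic measure, so $0<u_c(0)<1$.

(2) Let $y>0$. The reflection $z^*=\bar z+iy$ maps $\Omega'=\Omega\cap\{\operatorname{Im}z>y/2\}$ into $\Omega$. The harmonic function $u_c(z^*)-u_c(z)$ vanishes on the reflecting line and on the chords, and it is nonnegative on the arc. It is therefore nonnegative on $\Omega'$. Take $z=iy$. Evenness covers $y<0$.

(3) Let $W$ be the component of $\{u_c>\omega'\}$ that contains $0$. If $W\subseteq\Omega$, the maximum principle gives $u_c\le\omega'$ on $W$, a contradiction. So $W$ meets one of the two half-planes, and by symmetry it meets both. An open connected set is polygonally connected.

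(4) The exit point has $|\operatorname{Re}z|\ge\cos\phi$ with probability $2\phi/\pi$, so $\omega\ge2\phi/\pi$. The harmonic measure of the arc $\{|\arg z|\le\phi\}$ in the disc equals $\phi/\pi$ at the origin and $1-\phi/\pi$ on its chord. By the strong Markov property, that chord is reached with probability $\phi/(\pi-\phi)$. Hence $\omega\le2\phi/(\pi-\phi)$. Substitute both bounds into $\alpha$. ∎

### A.2. Approximating the sign (Proposition 4.4)

We use the following case of Hörmander (1990, Theorem 4.4.2). Let $\varphi$ be subharmonic on a disc, and suppose $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial v=g$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

Decrease $R$ slightly, so that $u$ is continuous on the closed disc of radius $R$. Then $u\le\omega'$ on a strip around the imaginary axis. Choose a smooth bounded $\chi$ that equals $\operatorname{sgn}$ outside this strip. Apply the theorem with $g=\bar\partial\chi$ and $\varphi=-2mu$. Since $g$ is supported in the strip,

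$$
\int|v|^2e^{2mu}\le Ce^{2m\omega'} .
$$

The function $F=\chi-v$ is holomorphic. Since $u\ge0$, its $L^2$ norm on the disc is at most $Ce^{m\omega'}$. Near $K$ we have $u=1$ and $\chi=\operatorname{sgn}$. So the $L^2$ norm of $F-\operatorname{sgn}$ on a fixed neighborhood of $K$ is at most $Ce^{-m(1-\omega')}$.

The mean value inequality turns these into uniform bounds. The first holds on $|z|\le R'$ for some fixed $R'\in(1,R)$. The second holds within distance $r$ of $K$, for some fixed $r<R'-1$.

By Cauchy's estimates, the $k$-th Taylor coefficient of $F$ is at most $Ce^{m\omega'}R'^{-k}$ in modulus. These bounds sum to at most $Ce^{m\omega'}$. Truncating at a suitable degree $O(m)$ changes $F$ by at most $e^{-m}$ on $|z|\le1+r$. Let $f$ be this truncation. ∎

### A.3. Probe preparation (Proposition 4.5)

Let $D=\deg f$. Use $L$ consecutive calls, where $L\ge D$ and $L\ge16eD/r^2$, with $L=O(m)$. Write $e_t=g_{t,0}$ and $E=\bigotimes_te_t$. For $I\subseteq[L]$, let $g_w^I$ be the tensor product with $g_{t,w}$ in the positions $t\in I$ and $e_t$ elsewhere. Define

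$$
G_w=\sum_{k\le D}f_k\ \mathbb E_{|I|=k}\,g_w^I .
$$

We claim that

$$
\|G_w-x_wE\|\le2\delta. \tag{3}
$$

Let $\hat z$ be the average of $z_{t,w}$ over the $L$ calls. By convexity, $x_w\hat z\in K_+$. Write $g_{t,w}=\hat ze_t+d_t$. Then $\|d_t\|\le2$ and $\sum_t\langle e_t,d_t\rangle=0$. Define $d^I$ in the same way as $g^I_w$. Expanding the tensor products gives

$$
G_w=\sum_{a=0}^D\frac{f^{(a)}(\hat z)}{a!}\ \mathbb E_{|I|=a}\,d^I .
$$

For complex $\zeta$, the inequality $1+t\le e^t$ gives

$$
\Big\|\sum_I\zeta^{|I|}d^I\Big\|^2=\prod_t\|e_t+\zeta d_t\|^2\le e^{4L|\zeta|^2}.
$$

For $1\le a\le D$, apply Cauchy's estimate on the circle $|\zeta|^2=a/(4L)$, and divide by $\binom La\ge(L/a)^a$. This yields

$$
\big\|\mathbb E_{|I|=a}d^I\big\|\le(4ea/L)^{a/2}\le(r/2)^a .
$$

Proposition 4.4 gives $|f(\hat z)-x_w|\le\delta$. With Cauchy's estimate, it also gives $|f^{(a)}(\hat z)|/a!\le\delta r^{-a}$ for $a\ge1$. Summing over $a$ proves (3).

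Now write $E+i\lambda G_w=\sum_Ic_Ig_w^I$. The coefficients $c_I$ do not depend on $w$, and $Z=\sum_I|c_I|\le2$. The procedure is as follows.

1. Prepare $|\pi\rangle$, and a schedule register in the state $\sum_I\sqrt{|c_I|/Z}\,|I\rangle$.
2. In call $t$, query the label $j$ if $t\in I$, and the idle label otherwise.
3. Apply the phase of $c_I$, and project the schedule register onto its initial state.

A label with a known sign is handled by an idle call followed by that sign. The successful branch is

$$
Z^{-1}\sum_j\sqrt{\pi_j}\,|j\rangle\otimes(E+i\lambda G_j).
$$

By (3), the sum is within $2\lambda\delta$ of $\sqrt{1+\lambda^2}\,|y\rangle\otimes E$. So the success probability is at least $(1-2\lambda\delta)^2/4\ge1/5$, and the squared overlap is at least $1-4\lambda^2\delta^2$. ∎

### A.4. Accuracy and cost (Proposition 4.6)

Choose $m$ so that $e^{m(2-\omega')}=C_1/\varepsilon$, for a large constant $C_1$. Then $\lambda$, $\lambda\delta$ and $\delta^2/(B\varepsilon)$ are all below any desired constant. Also $B/\varepsilon=O(\varepsilon^{-2/(2-\omega')})$.

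Assume that a stage starts with $|\mu-\hat\mu|\le\Delta$, as the first stage does. Put

$$
b=\sum_j\pi_jx_j=\frac{\mu-\hat\mu}2,\qquad\theta=\frac{2\lambda b}{1+\lambda^2}.
$$

Then $|\theta|\le\lambda\Delta$ and $M|\theta|\le1$.

*Ideal probes and reads.* The reflection replaces the amplitude factor $1+i\lambda x_j$ by $1-i\lambda x_j+2i\lambda b$. After the phase correction, outcome $j$ therefore acts on the control by the Kraus operator

$$
\sqrt{\frac{\pi_j}{1+\lambda^2}}\;(1+i\lambda x_j)\ \operatorname{diag}\Big(1,\ 1+\frac{2i\lambda b}{1-i\lambda x_j}\Big).
$$

Summing over $j$, each probe multiplies the off-diagonal entry $\langle1|\cdot|0\rangle$ of the control by

$$
\zeta=1+\frac{2i\lambda b\,(1+i\lambda b)}{1+\lambda^2}=1+i\theta-\lambda b\theta .
$$

We have $|\zeta|\le1$ and $|\zeta-e^{i\theta}|\le2\theta^2$. So the mean of $Y$, which is $\operatorname{Im}\zeta^M$, differs from $\sin(M\theta)$ by at most $2M\theta^2\le2\lambda$.

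*Actual probes.* Make $10M$ attempts. They give $M$ successes except with probability $e^{-\Omega(M)}$; in that exceptional case, report an arbitrary outcome. Given the pattern of successes, the probes are in a product state, because the environments are fresh. Its squared overlap with $|y\rangle^{\otimes M}$ is at least $1-4M\lambda^2\delta^2$. The trace distance is therefore at most

$$
2\sqrt M\lambda\delta\le2\delta/\sqrt{B\varepsilon}.
$$

*Actual reads.* A Hadamard test between the labels $j$ and $0$ has mean $\operatorname{Re}z_{t,j}$. This has the sign of $x_j$ and is bounded away from zero. So $O(\log M)$ tests per probe make all reads correct, except with an arbitrarily small constant probability.

For large $C_1$, each trial therefore has conditional mean within $1/40$ of $\sin(M\theta)$. By Azuma's inequality, $O(\log(\log(2/\varepsilon)/\rho))$ trials give $|\bar Y-\sin(M\theta)|\le1/20$, with enough confidence for a union bound over all stages.

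It follows that $|\arcsin\bar Y-M\theta|\le1/10$. Since $\lambda M\ge1/(2\Delta)$, the new error is at most $(1+\lambda^2)\Delta/5\le\Delta/2$. There are $O(\log(1/\varepsilon))$ stages, and each trial uses $O((B/\varepsilon)\log(1/\varepsilon))$ calls. ∎

### A.5. Dual measures (Proposition 4.7)

By Proposition 3.4(1), we can choose $\cos\phi<c'<r_2<r_0<r_1<1$ such that $u(z)=u_{c'/r_2}(z/r_2)$ has $u(0)>\omega'$. Put $\delta=e^{-m(1-\omega')}$ and $B=e^{m\omega'}$. On the real space $C(K')\oplus L^1(\eta)$, use the norm

$$
\|(h_1,h_2)\|=\max\big\{\|h_1\|_\infty/\delta,\ \|h_2\|_{L^1}/B\big\}.
$$

Let $h$ be a real harmonic polynomial, and set $t=\|(h-\operatorname{sgn},\,h)\|$. We show that $t$ is bounded below by a positive constant.

The function $g=\partial h/\partial z$ is holomorphic. The Poisson formula on $\Gamma$ gives $|g|\le CtB$ on $|z|\le r_2$. The set $\{|z|\le r_2,\ |\operatorname{Re}z|\ge c'\}$ lies in the interior of $K'$, so interior gradient estimates give $|g|\le Ct\delta$ on it. Applying the maximum principle to $\log|g|$ gives

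$$
|g(z)|\le Ct\,\delta^{u(z)}B^{1-u(z)}\qquad(|z|<r_2).
$$

Take the path of Proposition 3.4(3), scaled by $r_2$. Along it, the right side is at most $Ct\,\delta^{\omega'}B^{1-\omega'}=Ct$. Between its endpoints, $h$ changes by at least $2-2t\delta$. Thus $2-2t\le Ct$, and $t\ge c_0$ for a constant $c_0>0$.

So $(\operatorname{sgn},0)$ is at distance at least $c_0$ from the subspace of pairs $(h,h)$. By the Hahn–Banach theorem, some functional of norm at most $1/c_0$ vanishes on that subspace and equals $1$ at $(\operatorname{sgn},0)$. Write it as

$$
(h_1,h_2)\mapsto\int h_1\,d\sigma-\int h_2\,d\sigma_\Gamma .
$$

The norm bound gives $\|\sigma\|\le1/(c_0\delta)$ and $|\sigma_\Gamma|\le\eta/(c_0B)$. Taking $h=\operatorname{Re}z^a$ and $h=\operatorname{Im}z^a$ gives the moment identities. Replacing both measures by their odd parts preserves all these properties. ∎

### A.6. Two hard laws (Proposition 4.8)

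Purify the algorithm. Its final state is a unit vector $\Psi(z)=\bigoplus_R\Psi_R(z)$, where $R$ ranges over the sequences of environment records. For a set $D$ of entries, we use two further notations.

- $\Psi^{\neg D}$ is the part of $\Psi$ with no leak in $D$.
- $q_D(z)$ is the total query mass on $D$. It is the sum, over calls, of the squared norm of the part of the state that reads an entry of $D$.

All block entries below satisfy $|z_j|\le r_1$. Put $\ell=1-r_1^2$. The expected number of leaks in a subset $D$ of the block lies between $\ell q_D$ and $q_D$. In particular, the algorithm in the proposition has query mass at most $k/\ell$ on the block, for every input.

**Lemma A.1.** *If $z$ and $z'$ differ only on a subset $D$ of the block, then*
$$\|\Psi(z)-\Psi^{\neg D}(z')\|^2\le4q_D(z)/\ell .$$
*The two output laws are within total variation distance $4\sqrt{q_D(z)/\ell}$.*

*Proof.* Let $V$ be the call for $z$. Let $W$ be the call for $z'$ with the leaks in $D$ deleted. Let $\Pi$ project onto the labels that read $D$.

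Both maps preserve labels, and they are the same isometry outside the range of $\Pi$. Moreover, $\|W\Pi\|\le\sqrt{1-\ell}$. Let $\psi$ be the current state of the run on $z$, and let $d$ be the difference of the two runs. The next difference is $Wd+(V-W)\Pi\psi$. By Cauchy–Schwarz, its squared norm is at most

$$
\|(1-\Pi)d\|^2+\big(\sqrt{1-\ell}\,\|\Pi d\|+2\|\Pi\psi\|\big)^2\le\|d\|^2+\tfrac4\ell\|\Pi\psi\|^2 .
$$

Summing over calls proves the first claim.

For any output event, its probability under $z'$ is at least its weight in $\Psi^{\neg D}(z')$. That weight is at least its probability under $z$ minus $2\|\Psi(z)-\Psi^{\neg D}(z')\|$. ∎

**Step 1: the laws.** Choose $m$ with $e^{m(2-\omega')}=1/\beta$, and put $\kappa=\beta^{2/(2-\omega')}$. Proposition 4.7 gives

$$
\beta\|\sigma\|\le C\sqrt\kappa,\qquad\beta|\sigma_\Gamma|\le C\kappa\,\eta .
$$

Define

$$
\nu_0=|\sigma|/\|\sigma\|,\qquad\nu_1=\nu_0+\beta\sigma .
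$$

Since $\sigma$ is odd, these are probability measures for small $\beta$, and they have the required means.

Let $\nu_\Gamma$ be the law of the first point of $\Gamma$ hit by Brownian motion started from $\nu_0$. It has the same moments $\int z^a$ as $\nu_0$. The Poisson kernel gives $\nu_\Gamma\ge\frac{r_1-r_0}{r_1+r_0}\eta$. With $\kappa'=C_2\kappa$ for a large constant $C_2$, put

$$
\tilde\nu_0=(1-\kappa')\nu_0+\kappa'\nu_\Gamma,\qquad\tilde\nu_1=\tilde\nu_0+\beta(\sigma-\sigma_\Gamma).
$$

Both are probability measures with the same moments $\int z^a$ as $\nu_0$. We have $\tilde\nu_1=(1+\xi)\tilde\nu_0$, where $|\xi|\le1/2$ everywhere and $|\xi|\le C\sqrt\kappa$ on $K'$. These auxiliary laws need not describe valid noise of angle $\phi$, since the algorithm is defined for every table in the disc.

For $a=0,1$ we have $\tilde\nu_a\ge(1-2\kappa')\nu_a$. Hence a block with law $\tilde\nu_a$ can be obtained from one with law $\nu_a$ by resampling an independent random set $D$, which contains each entry with probability $2\kappa'$. Then $\mathbb E\,q_D\le2\kappa'k/\ell$. By Lemma A.1, replacing $\nu_a$ by $\tilde\nu_a$ changes the output law by at most $C\sqrt{\kappa k}$.

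It remains to compare $\tilde\nu_0$ and $\tilde\nu_1$.

**Step 2: a classical representation.** Let $J(R)$ be the set of block entries that leak in the record $R$. By (2), $\Psi_R$ is a holomorphic polynomial in each block variable $z_j$ with $j\notin J(R)$.

Let $\mathbb E_j$ average $z_j$ over $\tilde\nu_0$. For a subset $I\supseteq J(R)$ of the block, define the Hoeffding component

$$
\Psi_{R,I}=\prod_{j\notin I}\mathbb E_j\prod_{j\in I\setminus J(R)}(1-\mathbb E_j)\ \Psi_R .
$$

It depends only on $z_I$, and $\Psi_R=\sum_I\Psi_{R,I}$.

Let $\nu$ be any real signed measure on $K'\cup\Gamma$ with the same moments $\int z^a$, $a\ge0$, as $\tilde\nu_0$. For each output projector $\Pi_o$, we claim that

$$
\int\|\Pi_o\Psi\|^2\,d\nu^{\otimes\text{block}}=\sum_{R,I}\int\|\Pi_o\Psi_{R,I}\|^2\,d\nu^{\otimes I}. \tag{4}
$$

Distinct records are orthogonal. For a fixed record, suppose $j\in I\setminus I'$. Then $j\notin J(R)$, and $\Psi_{R,I'}$ does not depend on $z_j$. The component $\Psi_{R,I}$ is a holomorphic polynomial in $z_j$ with mean zero under $\tilde\nu_0$, and hence under $\nu$. So the cross term integrates to zero, which proves (4).

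For a probability measure $\nu$, the terms of (4) define a probability law $\mathbb P_\nu$ on tuples $(o,R,I,z_I)$. Its marginal on $o$ is the output law. Since the components do not depend on $\nu$, the likelihood ratio of $\mathbb P_{\tilde\nu_1}$ to $\mathbb P_{\tilde\nu_0}$ is

$$
\Lambda=\prod_{j\in I}(1+\xi(z_j)).
$$

All expectations below are under $\mathbb P_{\tilde\nu_0}$.

**Step 3: the set $I$ is small.** By orthogonality of the components,

$$
\Pr[j\in I]=\Pr[j\text{ leaks}]+\int\big\|(1-\mathbb E_j)\Psi^{\neg\{j\}}\big\|^2 .
$$

By Jensen's inequality, the last term is at most the mean of $\|\Psi^{\neg\{j\}}(z)-\Psi^{\neg\{j\}}(z')\|^2$, where $z'$ resamples entry $j$. Apply Lemma A.1 and project onto the records without a leak at $j$. This bounds the term by $4/\ell$ times the mean of $q_{\{j\}}$. Summing over $j$ gives

$$
\mathbb E|I|\le(1+4/\ell)\,k/\ell .
$$

**Step 4: the likelihood ratio is close to one.** Let $\xi'$ be any bounded real function with $\int z^a\xi'\,d\tilde\nu_0=0$ for all $a\ge0$. Apply (4) to $\nu=(1+s\xi')\tilde\nu_0$ and sum over outputs. Since $\|\Psi\|=1$ everywhere,

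$$
\mathbb E\prod_{j\in I}(1+s\,\xi'(z_j))=1\qquad\text{for every real }s .
$$

The coefficients of $s$ and $s^2$ must vanish. Therefore

$$
\mathbb E\sum_{j\in I}\xi'(z_j)=0,\qquad\mathbb E\Big(\sum_{j\in I}\xi'(z_j)\Big)^2=\mathbb E\sum_{j\in I}\xi'(z_j)^2. \tag{5}
$$

First take $\xi'=1$ on $\Gamma$ and $\xi'=-\kappa'/(1-\kappa')$ on $K'$. This is allowed because $\xi'\tilde\nu_0=\kappa'(\nu_\Gamma-\nu_0)$. The first identity in (5) gives

$$
\mathbb E\,\#\{j\in I:z_j\in\Gamma\}=\kappa'\,\mathbb E|I| .
$$

Together with the bounds on $\xi$ and Step 3, this yields $\mathbb E\sum_I\xi^2\le C\kappa k$.

Now take $\xi'=\xi$ in the second identity of (5). For $\xi\ge-1/2$ we have $\ln(1+\xi)\ge\xi-\xi^2$. Also $1-\Lambda\le-\ln\Lambda$. So the total variation distance between the two laws is

$$
\mathbb E(1-\Lambda)_+\le\mathbb E\Big|\sum_I\xi\Big|+\mathbb E\sum_I\xi^2\le C\big(\sqrt{\kappa k}+\kappa k\big).
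$$

Combine this with Step 1, and take $k=\lfloor c_1/\kappa\rfloor$ for a small constant $c_1>0$. ∎

### A.7. Main results (Theorems 4.1 and 4.2, Corollary 4.3)

**Upper bounds.** Take $\omega'$ slightly above $\omega(\phi)$. Apply Proposition 4.6 to each candidate with $\rho=1/(3N)$, and return the smallest estimate. The factors $\log(1/\varepsilon)$ are absorbed by $\varepsilon^{-\tau}$. This proves the upper bound in Theorem 4.1.

For Theorem 4.2, run robust value iteration with every backup accurate to $e=\varepsilon(1-\gamma)^2/4$, and take a union bound over all estimates. The robust Bellman operator is a $\gamma$-contraction (Iyengar, 2005). After $O_\gamma(\log(1/\varepsilon))$ iterations, the action values are therefore within $2e/(1-\gamma)$ of the optimal ones. Their greedy policy loses at most $4e/(1-\gamma)^2=\varepsilon$.

**A stopping argument.** Consider two laws for a set $X$ of entries, with the other entries independent of $X$. Suppose that every algorithm with at most $k$ leaks in $X$ has output laws within distance $d$. Then every algorithm has output laws within distance

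$$
2d+\frac2k\,\mathbb E[\text{number of leaks in }X], \tag{6}
$$

where the expectation may be taken under either law.

To see this, halt the algorithm at its $k$-th leak in $X$ and output "stop". Let $p_0,p_1$ be the two stopping probabilities. The original distance is at most $p_0+d+p_1$. Moreover, $|p_0-p_1|\le d$. Markov's inequality bounds either stopping probability and gives (6).

**Lower bound in Theorem 4.1.** Take $\omega'$ slightly below $\omega(\phi)$, and take $\nu_0,\nu_1,k$ from Proposition 4.8. We may round $k$ down to a multiple of $200$.

A *row* consists of $N$ blocks of $n$ entries, one block for each candidate. In a *clean* row, all entries are i.i.d. $\nu_1$. In a *planted* row, one uniformly random block is i.i.d. $\nu_0$ instead. Choose $n$ so large that, with probability $0.99$, all block means are within $\beta/8$ of their expectations.

Apply (6) to each block, with the expectation under the clean law, and average over the blocks. The distance between the output laws for a clean and a planted row is at most

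$$
\frac1{100}+\frac2{kN}\,\mathbb E_{\rm clean}[\text{number of leaks in the row}]. \tag{7}
$$

With $\beta=4\varepsilon$, a correct algorithm makes this distance at least $1/3-0.02$. Each call causes at most one leak. So the algorithm needs $\Omega(kN)$ calls, as claimed.

**Lower bound in Theorem 4.2.** By (7), an algorithm with at most $kN/200$ leaks in a row has distance at most $1/50$. Apply (6) again, now to the whole row. For every algorithm, the distance is at most

$$
\frac1{25}+\frac{400}{kN}\,\mathbb E_{\rm planted}[\text{number of leaks in the row}]. \tag{8}
$$

Build an MDP with two absorbing states, having rewards $1$ and $0$ per step, and $S-2$ decision states with reward $0$. Assign a row to each pair $(s,a)$ with $s$ a decision state. Under candidate $i$ and seed $j$, the process moves to the rewarding state exactly when $x_{s,a,i,j}=1$. Every test of the next state is then a constant or $\pm x_{s,a,i,j}$, so (2) applies. The robust action value is

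$$
\frac{\gamma}{2(1-\gamma)}\Big(1+\min_i\mu_{s,a,i}\Big).
$$

Set $\beta=4\varepsilon/\gamma$, choose $n$ large enough for all rows at once, and let all rows be independently planted. At each decision state $s$, at least $A-1$ actions $a$ are output with probability at most $1/2$.

Suppose the row of one such pair $(s,a)$ is made clean. With probability $0.99$, action $a$ then beats every other action at $s$ by more than $\varepsilon$. So it must be output with probability at least $2/3-0.01$, and the distance in (8) exceeds $0.15$.

Hence each of these $(S-2)(A-1)$ rows receives $\Omega(kN)$ leaks in expectation. All these expectations are under the same all-planted law. Summing gives $\Omega(SAkN)$ calls. ∎

**Proof of Corollary 4.3.** Noise of angle $\phi$ is within diamond norm $2\sin\phi$ of the ideal call, because the inequality in Definition 3.3 also holds with an ancilla. Take $\phi=\arcsin(p/2)$. Proposition 3.4(4) gives $\alpha(\phi)>1+p/(2\pi)$, so Theorem 4.1 gives the lower bound.

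For the upper bounds, let $\mathcal N_t$ be the channel of call $t$, and let $X_w$ be XOR by $w$. The diagonal form of Section 4.2 has

$$
z_{t,w}=\operatorname{tr}\big[X_w\,\mathcal N_t(|w\rangle\langle0|)\big].
$$

The ideal channel gives the value $x_w$, so $|z_{t,w}-x_w|\le p$. For every $p<1$, this implies (1) with $\cos\phi=1-p$, and hence an exponent below $2$.

For $p\le1/10$, use the smaller set $K_+=\{|z|\le1,\ |z-1|\le p\}$. Let $R=1+3p$, and define

$$
G(z)=\ln\Big|\frac{R^2-z}{R(z-1)}\Big|,\qquad u(z)=\min\{1,\ G(z)+G(-z)\}.
$$

Here $G$ is the Green function of the disc of radius $R$ with pole at $1$. So $u$ is continuous, nonnegative and superharmonic.

If $|z-1|\le1.1p$, then $G(z)\ge\ln\frac{4.9}{1.1\cdot1.3}>1$. Thus $u=1$ near $K$. On the imaginary axis, $G\le\ln R<3p$. Therefore $\omega'=6p$ is admissible, and Proposition 4.6 gives the exponent $2/(2-6p)=1/(1-3p)$. ∎
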